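# A PATHWISE PROOF OF THE GROWTH RATE IN SEQUENTIAL GOODNESS-OF-FIT TESTING UNDER HETEROGENEITY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We consider SeqGoF, a sequential test by betting of whether a data stream comes from a mixture of known reference distributions. Its main theorem identifies the almost-sure growth rate of the wealth and bounds that rate below by $\delta^2/16$, where $\delta$ is the kernel distance to the null. The original proof uses McDiarmid's inequality, a uniform law of large numbers and a martingale strong law. We prove the same theorem, for the same algorithm and under the same assumptions, without these tools. A three-point concavity argument shows that the betting fraction converges. The log wealth then differs by $o(t)$ from a sum of i.i.d. bounded variables. Because the argument is deterministic once certain sample averages converge, it also gives the growth rate after a change point and for stationary ergodic streams.

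## 1 INTRODUCTION

A sequential test by betting rejects when a gambler, playing a game that is at best fair under the null, has become sufficiently rich. The speed of the test is therefore governed by the growth rate of the wealth under the alternative. This rate takes some work to find when both the payoff and the stake are learned from the stream, because the increments of the log wealth are then dependent.

The SeqGoF procedure of Anonymous (2026) is of this kind. It tests the null hypothesis that the data follow an unknown mixture of $K$ known distributions. At each round it refits a kernel witness, recomputes the interval of permitted stakes, and optimizes the stake on the same observations that produced the witness. The main result of that paper, its Theorem 2, states that the wealth nevertheless grows at the rate of the best permitted constant bet on the population witness. Power one and the stopping-time asymptotics follow from it.

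The original proof shows that the *value* of the chosen stake approaches the optimum. This controls the conditional means of the increments, and a martingale argument is then needed to reach the realized wealth. We show instead that the *stake itself* converges. The betting factor then converges uniformly in the next observation, so the dependence between rounds plays no role.

**Related work.** The ingredients of our argument are known. That concavity turns pointwise convergence of a criterion into convergence of its maximizers is classical in M-estimation (Haberman, 1989; Hjort & Pollard, 2011). Empirical log-optimal betting is studied by Morvai (1992) and Waudby-Smith & Ramdas (2024). For i.i.d. payoffs, the plan of proving that the stake converges and then comparing with a constant bet appears in Ramdas & Wang (2024, Theorem 7.22), with an $L^1$ optimality conclusion; see also Wang et al. (2022).

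For learned kernel payoffs, Podkopaev et al. (2023) bound the growth rate from below in terms of the population witness. Closest to our argument, Xu et al. (2026) prove uniform convergence of leave-one-out witnesses and convergence of their bets, chosen on a fixed interval, to the Kelly bet. They obtain a two-sample test of power one. Growth rates can also be derived from regret bounds (Waudby-Smith et al., 2025; Zhao, 2026), but such bounds would first have to be proved for SeqGoF. The only earlier proof of the SeqGoF theorem that we know is the original one, and Appendix B compares it with ours.

**Main contributions.** We give a short, self-contained proof of the growth theorem at full strength. A single concavity inequality handles the moving interval of stakes and both interior and boundary optima. The probability required is a variance computation and the strong law for bounded i.i.d. real variables. The same proof extends the theorem beyond i.i.d. streams (Corollary 1). For completeness we include the standard proofs of validity and of the stopping-time limit. Theorems 1–3 are due to Anonymous (2026) and keep their original numbers.

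## 2 PROBLEM FORMULATION

Fix distributions $F_1,\dots,F_K$ on a measurable space $\mathcal X$, and let $\mathcal P_0=\operatorname{conv}\{F_1,\dots,F_K\}$. The task is to test $P\in\mathcal P_0$ from i.i.d. observations $Y_1,Y_2,\dots$ with law $P$. Write $\mathcal F_t=\sigma(Y_1,\dots,Y_t)$.

The test uses a measurable positive-definite kernel $k$ with $k(x,x)\le1$ for all $x$. Its RKHS $\mathcal H$ need not be separable. Every $f\in\mathcal H$ is measurable, and the reproducing property gives
$$\|f\|_\infty\le\|f\|_{\mathcal H}.\tag{1}$$
Hence each distribution $R$ has a mean embedding $\mu_R\in\mathcal H$, of norm at most one, defined by $\langle f,\mu_R\rangle=\mathbb E_R f$ for $f\in\mathcal H$. Put
$$\widehat\mu_t=\frac1t\sum_{i=1}^t k(Y_i,\cdot),\qquad \mathcal M_0=\operatorname{conv}\{\mu_{F_1},\dots,\mu_{F_K}\},\qquad \delta(P)=\operatorname{dist}_{\mathcal H}(\mu_P,\mathcal M_0).$$
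Let $\Pi$ be the metric projection onto the compact convex set $\mathcal M_0$. We use its two textbook properties: it is 1-Lipschitz, and
$$\langle v-\Pi v,\ \nu-\Pi v\rangle\le0\qquad\text{for all }v\in\mathcal H,\ \nu\in\mathcal M_0.\tag{2}$$

## 3 SEQGOF AND ITS GROWTH RATE

### 3.1 The Betting Formulation

**Kernel witness and null calibration.** Fix $\varepsilon\in(0,1/2]$ and $\lambda_{\max}\ge1/2$. For $v\in\mathcal H$, let $u_v=(v-\Pi v)/\|v-\Pi v\|_{\mathcal H}$, with $u_v=0$ when $v\in\mathcal M_0$. Define
$$h_v=\frac{1+u_v}{2},\qquad m_v=\max_{j\le K}\mathbb E_{F_j}h_v,\qquad g_v=h_v-m_v,\qquad b_v=\min\Big\{\lambda_{\max},\frac{1-\varepsilon}{m_v}\Big\}.\tag{3}$$
We take $b_v=\lambda_{\max}$ when $m_v=0$, so $b_v$ is a continuous function of $m_v$. By (1), both $h_v$ and $m_v$ lie in $[0,1]$. Therefore
$$|g_v|\le1,\qquad \tfrac12\le b_v\le\lambda_{\max},\qquad 1+\lambda g_v\ge\varepsilon\quad\text{for }\lambda\in[0,b_v].\tag{4}$$
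A subscript $t$ denotes these objects at $v=\widehat\mu_t$, and a star denotes them at $v=\mu_P$. In Anonymous (2026), $b_t$ and $b^*$ are written $\overline\lambda_t$ and $\overline\lambda^*_\varepsilon$.

**Betting size and wealth.** After $t\ge1$ observations, SeqGoF selects an $\mathcal F_t$-measurable stake
$$\lambda_t\in\operatorname*{arg\,max}_{0\le\lambda\le b_t}\ell_t(\lambda),\qquad \ell_t(\lambda)=\sum_{i=1}^t\log\{1+\lambda g_t(Y_i)\}.$$
With $\lambda_0=0$ and $g_0\equiv0$, the wealth and the rejection time are
$$M_t=\prod_{s=1}^t\{1+\lambda_{s-1}g_{s-1}(Y_s)\},\qquad \tau_\alpha=\inf\{t\ge1:M_t\ge1/\alpha\}.$$
The wealth is defined for every $t$, including after rejection. The population criterion and its maximum are
$$L(\lambda)=\mathbb E_P\log\{1+\lambda g^*(Y)\},\qquad \Gamma_\varepsilon(P)=\max_{0\le\lambda\le b^*}L(\lambda).$$

### 3.2 Theoretical Guarantees

We begin with the null.

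**Theorem 1.** *For each $P\in\mathcal P_0$, the wealth is a nonnegative supermartingale, and $\mathbb P_P(\tau_\alpha<\infty)\le\mathbb P_P(\sup_tM_t\ge1/\alpha)\le\alpha$ for all $\alpha\in(0,1)$.*

Under an alternative we need one standard fact, which we also prove.

**Lemma 1.** *For an i.i.d. stream with any law $P$, $\|\widehat\mu_t-\mu_P\|_{\mathcal H}\to0$ almost surely.*

The main theorem is the following.

**Theorem 2.** *Let $\varepsilon\in(0,1/2]$ and $\lambda_{\max}\ge1/2$, and let the stream be i.i.d. with a law $P$ satisfying $\delta(P)>0$. Then*
$$\frac1t\log M_t\longrightarrow\Gamma_\varepsilon(P)\quad\text{almost surely},\qquad\text{and}\qquad \Gamma_\varepsilon(P)\ge\frac{\delta(P)^2}{16}>0.$$
*In particular, $\tau_\alpha$ is almost surely finite for each $\alpha\in(0,1)$.*

The idea is as follows. The payoff $g^*$ has positive mean, so $L$ is strictly concave and has a unique maximizer $\lambda^*$. Concavity of $\ell_t$ prevents $\lambda_t$ from accumulating anywhere else. Thus $\lambda_tg_t\to\lambda^*g^*$ uniformly, and the ordinary strong law finishes the proof. The complete argument is in Appendix A.3.

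**Theorem 3 (Stopping-time asymptotics).** *In the setting of Theorem 2, almost surely $\tau_\alpha\,\Gamma_\varepsilon(P)/\log(1/\alpha)\to1$ as $\alpha\downarrow0$.*

Independence enters our proofs of Theorems 2 and 3 only through the convergence of sample averages. This gives an extension.

**Corollary 1.** *Let $\delta(P)>0$. The conclusions of Theorems 2 and 3 also hold in each of the following cases:*

*(a) the stream is arbitrary up to a fixed time $t_0$ and is i.i.d. with law $P$ afterwards;*

*(b) the stream is stationary and ergodic with marginal law $P$, and $\mathcal H$ is separable.*

Case (a) covers the change-point scenario that Anonymous (2026, Section 4) examines by simulation.

## 4 DISCUSSION

The growth theorem for SeqGoF is a continuity statement: the learned bet converges uniformly to a fixed bet, and so inherits its growth rate. Our proof uses two features of the procedure. Convergence in $\mathcal H$ implies uniform convergence, and every betting factor is at least $\varepsilon$. Unbounded kernels, or stakes that can lose the entire wealth, would require a further argument. Corollary 1 concerns power only and makes no claim about type-I error for dependent streams.

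## A PROOFS

### A.1 Proof of Theorem 1

*Proof.* The wealth is positive and bounded at each time by (4). If $P=\sum_jw_jF_j$, then
$$\mathbb E[g_{t-1}(Y_t)\mid\mathcal F_{t-1}]=\sum_jw_j\,\mathbb E_{F_j}g_{t-1}\le0$$
by (3). Since $\lambda_{t-1}\ge0$ is $\mathcal F_{t-1}$-measurable, $(M_t)$ is a supermartingale. The bound is Ville's (1939) inequality: a nonnegative supermartingale started at one has supremum at least $1/\alpha$ with probability at most $\alpha$. □

### A.2 Proof of Lemma 1

*Proof.* We use Rajchman's classical argument along the squares (Chung, 2001, Section 5.1). Let $\xi_i=k(Y_i,\cdot)-\mu_P$ and $S_t=\sum_{i\le t}\xi_i$. Then $\|\xi_i\|_{\mathcal H}\le2$, and for $i\ne j$ independence gives
$$\mathbb E\langle\xi_i,\xi_j\rangle=\mathbb E\,k(Y_i,Y_j)-\|\mu_P\|_{\mathcal H}^2=0.$$
So $\mathbb E\|S_t\|_{\mathcal H}^2\le4t$, and $\sum_n\|S_{n^2}/n^2\|_{\mathcal H}^2$ has finite expectation. Its terms therefore tend to zero almost surely. For $n^2\le t<(n+1)^2$,
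$$\|\widehat\mu_t-\mu_P\|_{\mathcal H}=\frac{\|S_t\|_{\mathcal H}}t\le\frac{\|S_{n^2}\|_{\mathcal H}+4n}{n^2}\longrightarrow0.\qquad\square$$

### A.3 Proof of Theorem 2

*Proof.* Abbreviate $\delta=\delta(P)$.

**Step 1: The population bet.** By (2), the maximum of $\langle u^*,\cdot\rangle$ over $\mathcal M_0$ is $\langle u^*,\Pi\mu_P\rangle$. By linearity, this maximum also equals $\max_j\mathbb E_{F_j}u^*$. Hence
$$\mathbb E_Pg^*=\tfrac12\langle u^*,\mu_P-\Pi\mu_P\rangle=\delta/2.$$
As $|g^*|\le1$, we have $\delta/4\le1/2\le b^*$. The inequality $\log(1+x)\ge x-x^2$ for $|x|\le1/2$ gives
$$\Gamma_\varepsilon(P)\ge L(\delta/4)\ge\frac\delta4\cdot\frac\delta2-\frac{\delta^2}{16}=\frac{\delta^2}{16}.$$
Also, $g^*$ is not $P$-almost surely zero. The continuous function $L$ is therefore strictly concave on $[0,b^*]$ and has a unique maximizer $\lambda^*$.

**Step 2: Convergence of the bet.** By Lemma 1 and the scalar strong law, almost every path satisfies
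$$\widehat\mu_t\to\mu_P,\qquad \frac1t\sum_{i=1}^t\log\{1+qg^*(Y_i)\}\to L(q)\quad\text{for }q=\lambda^*\text{ and all rational }q\in(0,b^*).\tag{5}$$
Fix such a path. The rest of the proof is deterministic.

Since $\Pi$ is continuous and $\delta>0$, we have $u_t\to u^*$ in $\mathcal H$, and hence uniformly by (1). By (3), $g_t\to g^*$ uniformly and $b_t\to b^*$. A rational $q\in(0,b^*)$ thus lies in $[0,b_t]$ for all large $t$. The logarithm is $1/\varepsilon$-Lipschitz on $[\varepsilon,\infty)$, so by (4), replacing $g^*$ with $g_t$ changes the average in (5) by at most $q\|g_t-g^*\|_\infty/\varepsilon$. Consequently,
$$\ell_t(q)/t\to L(q)\qquad\text{for all rational }q\in(0,b^*).\tag{6}$$

Suppose that a subsequence of the bounded sequence $(\lambda_t)$ converges to some $a\ne\lambda^*$. Then $a\in[0,b^*]$, because $b_t\to b^*$. Choose rationals $p,q$ with
$$a<p<q<\lambda^*\qquad\text{or}\qquad a>p>q>\lambda^*.$$
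Both lie in $(0,b^*)$, and strict concavity gives $L(p)<L(q)$. Far along the subsequence, both lie in $[0,b_t]$, and $p$ is between $\lambda_t$ and $q$. Concavity of $\ell_t$ and optimality of $\lambda_t$ then give
$$\ell_t(p)\ge\min\{\ell_t(\lambda_t),\ell_t(q)\}=\ell_t(q).\tag{7}$$
By (6), $L(p)\ge L(q)$, a contradiction. Hence $\lambda_t\to\lambda^*$, and so $\|\lambda_tg_t-\lambda^*g^*\|_\infty\to0$.

**Step 3: Comparison with the constant bet.** By the same Lipschitz bound,
$$\Big|\frac1t\log M_t-\frac1t\sum_{s=1}^t\log\{1+\lambda^*g^*(Y_s)\}\Big|\le\frac1{\varepsilon t}\sum_{s=0}^{t-1}\|\lambda_sg_s-\lambda^*g^*\|_\infty\longrightarrow0.\tag{8}$$
Now (5) gives $t^{-1}\log M_t\to L(\lambda^*)=\Gamma_\varepsilon(P)$. This limit is positive, so $M_t\to\infty$ and every $\tau_\alpha$ is finite. □

### A.4 Proof of Theorem 3

*Proof.* Fix a path on which $t^{-1}\log M_t\to\Gamma_\varepsilon(P)>0$. Each $\tau_\alpha$ is finite, and $\tau_\alpha\to\infty$ as $\alpha\downarrow0$ because each $M_t$ is finite. By the definition of $\tau_\alpha$,
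$$\frac{\log M_{\tau_\alpha-1}}{\tau_\alpha}<\frac{\log(1/\alpha)}{\tau_\alpha}\le\frac{\log M_{\tau_\alpha}}{\tau_\alpha}.$$
Both outer terms tend to $\Gamma_\varepsilon(P)$. □

### A.5 Proof of Corollary 1

*Proof.* It suffices to check that (5) holds almost surely. In case (a), this follows because finitely many bounded terms do not affect the limit of an average.

In case (b), Birkhoff's ergodic theorem states that $t^{-1}\sum_{i\le t}f(Y_i)\to\mathbb E_Pf$ almost surely for each bounded measurable $f$. This gives the scalar limits in (5). For the embedding, let $T_d$ be the orthogonal projection onto the span of the first $d$ vectors of an orthonormal basis of $\mathcal H$. Apply Birkhoff's theorem to those $d$ functions and to $y\mapsto\|(I-T_d)k(y,\cdot)\|_{\mathcal H}$. Almost surely, for every $d$,
$$\limsup_t\|\widehat\mu_t-\mu_P\|_{\mathcal H}\le\mathbb E_P\|(I-T_d)k(Y,\cdot)\|_{\mathcal H}+\|(I-T_d)\mu_P\|_{\mathcal H}.$$
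The right side tends to zero as $d$ increases, by dominated convergence. □

## B COMPARISON WITH ANONYMOUS (2026)

We retain three short calculations from the original paper, all reproved above: the identity $\mathbb E_Pg^*=\delta/2$, the trial stake $\delta/4$, and the continuity of the witness in the empirical embedding. The other parts change as follows.

| Task | Original proof (its Appendix A.3) | Present proof |
|---|---|---|
| Convergence of $\widehat\mu_t$ | Variance bound, McDiarmid's inequality, Borel–Cantelli | Variance bound summed along the squares |
| Control of the stake | Rescaling to a fixed interval, a uniform law of large numbers by a grid argument, convergence of the attained value | Pointwise limits and the inequality (7) |
| Conditional means of the increments | A further comparison with the population criterion | Not needed |
| Realized wealth | Martingale decomposition, martingale strong law, Cesàro averaging | Cesàro averaging, in (8) |

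The main saving is in the last three rows, and it comes from using $\mathbb E_Pg^*>0$ twice. The original proof uses this fact only to show that the growth rate is positive. It also makes the optimal stake unique, which supplies a single i.i.d. sum with which the log wealth can be compared path by path.
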